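# Distributed multi-task classification: a short proof of the decentralized regret bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang et al. (2018) proved an $\mathcal O(\sqrt T)$ regret bound for online multi-task classification on a decentralized network. Their analysis, like the shorter spectral analyses of related algorithms, depends on an estimate of how fast the network reaches consensus. This paper proves the same theorem without such an estimate. The proof has two steps: (i) the variance removed by averaging is kept as a negative term in the regret; (ii) a triangle inequality along one path shows that this term pays for the difference between a node's weights before and after averaging. The argument is self-contained, covers directed networks with a single self-loop, and gives a smaller constant than the original. When every node has a self-loop, the second step reduces to one line.

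**Keywords** Decentralized learning · Multi-task learning · Online learning · Regret analysis

## 1 Introduction

Online multi-task learning trains several related classifiers on streaming data, so that an instance of one task also improves the others (Cavallanti et al. 2010). When the data are spread over a network with no central server, each node has to learn from its own instances and from its neighbors. Zhang et al. (2018) designed the DOM algorithm for this setting. Every node stores a weight for all tasks, averages the weights of its neighbors, and takes a subgradient step. Their main result, Theorem 4, is an explicit regret bound for DOM with a fixed relationship matrix.

Most of the work behind that bound concerns *consensus*. The original proof introduces a central weight, expands each node's weight in powers of the combination matrix, and sums a geometric series. The convergence rate of these powers is quoted from Sundhar Ram et al. (2010) and goes back to a separate analysis by Nedić et al. (2009). A spectral gap shortens the bookkeeping (Zhao et al. 2019; Yuan et al. 2026), but the gap must still be estimated to recover the stated constant. Under the assumptions of Zhang et al., it can even be zero.

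The regret, however, does not require all nodes to agree. It only requires each node's weight before averaging to be close to its weight after averaging. A difference between the two raises the loss at most linearly, while averaging lowers the usual potential function quadratically. We compare these two quantities directly.

This paper makes two contributions. The first is a complete proof of the theorem that uses no central weight, matrix power, eigenvalue or geometric series. The second is a smaller network coefficient. For $m$ nodes with link weights at least $\epsilon$, the original coefficient is at least $8Cm^3/\epsilon$, where $C$ is a norm-comparison constant. Ours is $4m^2/\epsilon$, and it falls to $1/(2\epsilon)$ if every node has a self-loop.

Section 2 recalls the algorithm and Sect. 3 states the results. Section 4 compares the proofs, and Sect. 5 discusses earlier work and concludes. The whole proof of the theorem is in Appendices A–C. Appendix D gives an extension.

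**Notations:** Bold letters are vectors, $i,j$ index nodes, and $t$ indexes rounds. Sums over nodes run from $1$ to $m$, and sums over rounds run from $0$ to $T-1$. For a positive definite matrix $M$, we write $\|\mathbf v\|_M^2=\mathbf v^\top M\mathbf v$. The $m\times m$ matrix with all entries $1/m$ is denoted by $J$.

## 2 Decentralized online multi-task classification (DOM)

The model and the algorithm in this section are those of Zhang et al. (2018).

### 2.1 Problem formulation

There are $m$ tasks and $m$ nodes. A weight in $\mathbb R^{md}$ concatenates $m$ linear classifiers, one for each task. On round $t$, node $i$ receives an instance $\mathbf x_{i,t}\in\mathbb R^d$ of a task $\tau=\tau(i,t)$, with label $y_{i,t}\in\{-1,1\}$. Let $\phi_{i,t}\in\mathbb R^{md}$ contain $\mathbf x_{i,t}$ in block $\tau$ and zeros elsewhere.

The tasks are coupled by a relationship matrix $B$ with parameter $b\ge0$:

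$$B^{-1}=J+\frac{1}{1+b}(I-J),\qquad B_\otimes=B\otimes I_d. \tag{1}$$

From now on, $\langle\mathbf v,\mathbf w\rangle=\mathbf v^\top B_\otimes\mathbf w$ and $\|\cdot\|=\|\cdot\|_{B_\otimes}$. The hinge loss of node $i$ on round $t$, written simply as $f$ by Zhang et al., is

$$f_{i,t}(\mathbf v)=\big[1-y_{i,t}\langle\mathbf v,B_\otimes^{-1}\phi_{i,t}\rangle\big]_+ .$$

### 2.2 Node update

Each node starts from $\mathbf u_{i,0}=\mathbf 0$. With learning rate $\eta>0$, it first combines and then adapts:

$$\mathbf v_{i,t}=\sum_j a_{i,j}\mathbf u_{j,t},\qquad \mathbf u_{i,t+1}=\mathbf v_{i,t}-\eta\,\mathbf g_{i,t}. \tag{2}$$

Here $\mathbf g_{i,t}=-y_{i,t}B_\otimes^{-1}\phi_{i,t}$ if $f_{i,t}(\mathbf v_{i,t})>0$, and $\mathbf g_{i,t}=\mathbf 0$ otherwise. In both cases it is a subgradient of $f_{i,t}$ at $\mathbf v_{i,t}$ with respect to $\langle\cdot,\cdot\rangle$. Put

$$L=\max_{i,t}\|B_\otimes^{-1}\phi_{i,t}\|=\max_{i,t}\|\mathbf x_{i,t}\|_2\sqrt{(B^{-1})_{\tau,\tau}} .$$

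Then $\|\mathbf g_{i,t}\|\le L$, and every $f_{i,t}$ is convex and $L$-Lipschitz. The regret against a fixed weight $\mathbf u$ is

$$R_T(\mathbf u)=\sum_{t}\sum_{i}\big[f_{i,t}(\mathbf u_{i,t})-f_{i,t}(\mathbf u)\big].$$

### 2.3 Nodes communication

Let $N(i)$ be the set of nodes from which node $i$ receives weights. There is a link from $j$ to $i$ when $j\in N(i)$. Links need not be symmetric.

**Assumption 1** For some $\epsilon\in(0,1]$, we have $a_{i,j}\ge\epsilon$ when $j\in N(i)$, and $a_{i,j}=0$ otherwise.

**Assumption 2** Every row and every column of $A=(a_{i,j})$ sums to one.

**Assumption 3** The network is strongly connected, and some node $r$ has a self-loop, that is, $r\in N(r)$.

Zhang et al. state strong connectivity in their Lemma 1, on which their theorem depends. Section 4.2 shows that it cannot simply be omitted.

## 3 Theoretical analysis

### 3.1 Proof setup

The original bound contains two constants. The first is

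$$\Delta=m\theta\frac{\beta}{1-\beta}+2,\qquad \theta=\Big(1-\frac{\epsilon}{4m^2}\Big)^{-2},\qquad \beta=\Big(1-\frac{\epsilon}{4m^2}\Big)^{1/Q}.$$

Here $Q\ge1$ is the connectivity period of Sundhar Ram et al. (2010), which may be taken as $1$ on a static network. The second is any $C$ such that

$$\|\mathbf g_{i,t}\|_{B_\otimes^{-1}}\le C\,\|\mathbf g_{i,t}\|_{B_\otimes}\quad\text{for all } i,t. \tag{3}$$

The least constant valid for all vectors is $C=1$. We allow every $C$ satisfying (3) and every $Q\ge1$. These constants enter only when our bound is compared with the original.

The proof itself uses the average differences and the baseline regret

$$s_{i,j}=\frac1T\sum_t\|\mathbf v_{i,t}-\mathbf u_{j,t}\|,\qquad R_0=\frac{m\|\mathbf u\|^2}{2\eta}+\frac{\eta mTL^2}{2}.$$

### 3.2 Weight difference and regret bound

The first lemma is the usual bound for online gradient descent, with the variance removed by averaging retained.

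**Lemma 1** *Under Assumptions 1 and 2, every $\mathbf u$ satisfies*

$$\sum_t\sum_i\big[f_{i,t}(\mathbf v_{i,t})-f_{i,t}(\mathbf u)\big]\le R_0-\frac{T}{2\eta}\sum_{i,j}a_{i,j}s_{i,j}^2 .$$

Since the losses are $L$-Lipschitz, replacing $\mathbf v_{i,t}$ by $\mathbf u_{i,t}$ gives

$$\frac{R_T(\mathbf u)-R_0}{T}\le L\sum_i s_{i,i}-\frac1{2\eta}\sum_{i,j}a_{i,j}s_{i,j}^2 . \tag{4}$$

If node $i$ has a self-loop, its cost $Ls_{i,i}$ is already opposed by a negative multiple of $s_{i,i}^2$. The second lemma passes this control from one node to the next.

**Lemma 2** *For all nodes $i$ and $j$,*

$$s_{i,i}\le s_{j,j}+2s_{i,j}+2\eta L .$$

Applying Lemma 2 along a path from $r$ and completing the square in Eq. (4) yields the theorem.

**Theorem 3** *Under Assumptions 1–3, for every $\eta>0$, $T\ge1$ and $\mathbf u\in\mathbb R^{md}$,*

$$R_T(\mathbf u)\le\frac{m\|\mathbf u\|^2}{2\eta}+\eta mTL^2\Big(\frac12+\frac{4m^2}{\epsilon}\Big)\le\frac{m\|\mathbf u\|^2}{2\eta}+\eta mTL^2\Big(\frac12+2C\Delta\Big).$$

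Taking $\mathbf u=\mathbf u_*$, the best classifier in hindsight, gives Theorem 4 of Zhang et al. (2018).

**Remark:** (1) If every node has a self-loop, neither Lemma 2 nor connectivity is needed. Keeping only the diagonal terms of Eq. (4) gives

$$R_T(\mathbf u)\le R_0+T\sum_i\Big(Ls_{i,i}-\frac{\epsilon}{2\eta}s_{i,i}^2\Big)\le R_0+\frac{\eta mTL^2}{2\epsilon}. \tag{5}$$

(2) Each bound above has the form $R_0+\eta mTL^2K$, and we call $K$ its *network coefficient*. For $\mathbf u_*\ne\mathbf 0$ and $L>0$, the choice $\eta=\|\mathbf u_*\|/\big(L\sqrt{T(1+2K)}\big)$ gives

$$R_T(\mathbf u_*)\le mL\|\mathbf u_*\|\sqrt{T(1+2K)}=\mathcal O(\sqrt T).$$

For $K=2C\Delta$, the radicand is $T(1+4C\Delta)$. It is misprinted as $T+4C\Delta$ in the original remark.

(3) The method also applies when the weight of a single node is tested on the data of all nodes. Appendix D proves that bound with $K=4m^3/\epsilon\le\Delta$.

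## 4 Comparison

### 4.1 Benchmarks

We compare with two established routes.

1. **Matrix powers.** This is the proof of Zhang et al. (2018), which follows Sundhar Ram et al. (2010). It bounds the distance to the central weight by using $|(A^n)_{i,j}-1/m|\le\theta\beta^n$.

2. **Spectral gap.** This is the shortest earlier route we know. It is used for closely related algorithms by Zhao et al. (2019), Hu et al. (2026) and Yuan et al. (2026, Sect. 2.3.3). It bounds the same distance by a geometric series in $\rho=\|A-J\|_2$.

To reach the constant $\Delta$, both routes need a contraction rate in terms of $m$ and $\epsilon$. Nedić et al. (2009, Sect. 3) obtain one from a variance identity, a lower bound on the weight crossing a cut, a sorting of the coordinates, and an extremal problem. Of these four ingredients, our proof keeps only a variance identity. Table 1 lists what each proof needs beyond the usual subgradient inequality.

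**Table 1** Ingredients of the three proofs

| Ingredient | Matrix powers | Spectral gap | This paper |
|---|---|---|---|
| Central weight and its evolution | Yes | Yes | No |
| Contraction rate in terms of $m,\epsilon$ | Yes | Yes | No |
| Geometric series over past rounds | Yes | Yes | No |
| Argument on the graph | Cuts and sorting | Cuts and sorting | One path |
| Condition beyond Assumptions 1–3 | All self-loops, in the quoted estimate | $\rho<1$ | None |

### 4.2 Performance analysis

*Every node has a self-loop.* This is the case covered by the estimate quoted in the original proof. Here Lemma 1 and the single line (5) replace the entire consensus analysis. On a ring of nine nodes with weights $1/3$, the original network coefficient with $C=1$ exceeds $17{,}000$, while Eq. (5) gives $3/2$.

*Only one node has a self-loop.* The matrix

$$A=\begin{pmatrix}1/2&1/2&0\\0&0&1\\1/2&1/2&0\end{pmatrix}$$

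satisfies Assumptions 1–3 and maps $(1,1,-2)^\top$ to $(1,-2,1)^\top$. Thus $\rho=1$, and a round of averaging may remove no variance even though the nodes disagree. Arguments based on contraction within one round do not apply to this network. Lemma 2 handles it by comparing consecutive rounds.

*The network is disconnected.* Take $m=4$, $d=1$ and $b=0$. Let nodes 3 and 4 average their two weights and receive zero instances, and let $a_{1,2}=a_{2,1}=1$. Give tasks 1 and 2 to nodes 1 and 2, exchanging them on every round, always with instance $1$ and label $1$. By induction, for $i=1,2$, the coordinate of $\mathbf u_{i,t}$ for the current task is zero, so its loss is $1$. The regret against $(1,1,0,0)^\top$ is therefore $2T$ for every $\eta$. Some connectivity hypothesis is thus necessary when self-loops are missing.

## 5 Related work and conclusion

The proof draws on online convex optimization and on the Lyapunov analysis of averaging, which we discuss in turn.

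The telescoping argument for online gradient descent is due to Zinkevich (2003). Lemma 1 without its negative term is standard in distributed optimization. It appears within the proofs of Sundhar Ram et al. (2010), Zhang et al. (2018) and Yuan et al. (2026), and Hu et al. (2026) prove a version on manifolds. These proofs discard the variance through Jensen's inequality and then bound the disagreement separately.

The exact decrease of a quadratic potential under averaging is used by Nedić et al. (2009) and Nedić and Liu (2014). Retaining this decrease in a subgradient method to offset disagreement is also a known idea, for which we refer to Srivastava and Nedić (2011) and Nedić (2015). Bounding a difference along a path is classical (Diaconis and Stroock 1991). The closest such argument is Lemma 3 of Nedić and Liu (2014), which assumes a positive diagonal and bounds the diameter of all the weights by the decrease in one round.

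We add two observations to these ideas. When the decrease is written in terms of $\mathbf v_{i,t}-\mathbf u_{j,t}$, its diagonal terms are exactly the differences that the regret must pay for, so no diameter bound is needed. When diagonal terms are missing, Lemma 2 recovers them from a single self-loop. Together they prove the regret bound of DOM under its original assumptions, with a smaller constant and without a rate of consensus.

## Appendix A: Proof for Lemma 1

**Lemma 1** *Under Assumptions 1 and 2, $\sum_{t,i}[f_{i,t}(\mathbf v_{i,t})-f_{i,t}(\mathbf u)]\le R_0-\frac{T}{2\eta}\sum_{i,j}a_{i,j}s_{i,j}^2$.*

*Proof* The subgradient inequality and Eq. (2) give

$$2\eta\big[f_{i,t}(\mathbf v_{i,t})-f_{i,t}(\mathbf u)\big]\le2\eta\langle\mathbf g_{i,t},\mathbf v_{i,t}-\mathbf u\rangle\le\|\mathbf v_{i,t}-\mathbf u\|^2-\|\mathbf u_{i,t+1}-\mathbf u\|^2+\eta^2L^2 .$$

Since $\mathbf v_{i,t}$ is the mean of the $\mathbf u_{j,t}$ with probabilities $a_{i,j}$, the variance identity reads

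$$\|\mathbf v_{i,t}-\mathbf u\|^2=\sum_j a_{i,j}\|\mathbf u_{j,t}-\mathbf u\|^2-\sum_j a_{i,j}\|\mathbf v_{i,t}-\mathbf u_{j,t}\|^2 .$$

Substitute this and sum over $i$ and $t$. The columns of $A$ sum to one, so the terms $\sum_j\|\mathbf u_{j,t}-\mathbf u\|^2$ telescope from the initial value $m\|\mathbf u\|^2$. Hence

$$2\eta\sum_{t,i}\big[f_{i,t}(\mathbf v_{i,t})-f_{i,t}(\mathbf u)\big]\le m\|\mathbf u\|^2+\eta^2mTL^2-\sum_{i,j}a_{i,j}\sum_t\|\mathbf v_{i,t}-\mathbf u_{j,t}\|^2 .$$

The last sum over $t$ is at least $Ts_{i,j}^2$ by the Cauchy–Schwarz inequality. Divide by $2\eta$. $\square$

## Appendix B: Proof for Lemma 2

**Lemma 2** *For all nodes $i$ and $j$, $s_{i,i}\le s_{j,j}+2s_{i,j}+2\eta L$.*

*Proof* For $t\ge1$, apply the triangle inequality along the points

$$\mathbf v_{i,t},\quad \mathbf u_{j,t},\quad \mathbf v_{j,t-1},\quad \mathbf u_{j,t-1},\quad \mathbf v_{i,t-1},\quad \mathbf u_{i,t}.$$

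The second and fifth segments are subgradient steps, each of length at most $\eta L$. Therefore

$$\|\mathbf v_{i,t}-\mathbf u_{i,t}\|\le\|\mathbf v_{i,t}-\mathbf u_{j,t}\|+\|\mathbf v_{j,t-1}-\mathbf u_{j,t-1}\|+\|\mathbf v_{i,t-1}-\mathbf u_{j,t-1}\|+2\eta L .$$

The left side is zero for $t=0$. Sum over $1\le t\le T-1$ and divide by $T$. $\square$

## Appendix C: Proof for Theorem 3

**Theorem 3** *Under Assumptions 1–3, $R_T(\mathbf u)-R_0\le\eta mTL^2\cdot 4m^2/\epsilon\le\eta mTL^2\cdot2C\Delta$.*

*Proof* Choose a directed path of distinct nodes $r=i_1,\dots,i_k$ that ends at a node maximizing $s_{i,i}$. Then $1\le k\le m$. Put $i_0=r$ and $\sigma_l=s_{i_l,i_{l-1}}$ for $1\le l\le k$, so that $\sigma_1=s_{r,r}$. Repeated use of Lemma 2 gives

$$\max_i s_{i,i}\le\sum_{l=1}^k(2\sigma_l+2\eta L).$$

The $k$ pairs $(i_l,i_{l-1})$ are distinct, and each has $a_{i_l,i_{l-1}}\ge\epsilon$. Keep only these pairs in the negative term of Eq. (4) and maximize each quadratic in $\sigma_l$:

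$$\frac{R_T(\mathbf u)-R_0}{T}\le\sum_{l=1}^k\Big(2mL\sigma_l-\frac{\epsilon}{2\eta}\sigma_l^2+2\eta mL^2\Big)\le k\eta L^2\Big(\frac{2m^2}{\epsilon}+2m\Big)\le\eta mL^2\cdot\frac{4m^2}{\epsilon}.$$

This is the first inequality.

It remains to compare constants, and we may assume $L>0$. Since $Q\ge1$, we have $\beta\ge1-\epsilon/(4m^2)$ and $\theta\beta\ge1$. Thus $\Delta\ge4m^3/\epsilon$.

The first nonzero instance meets a zero weight, so it produces a nonzero subgradient. If its task is $\tau$, Eq. (3) gives $C^2\ge(B^{-3})_{\tau,\tau}/(B^{-1})_{\tau,\tau}$. For $n\ge1$, the matrix $B^{-n}=J+(1+b)^{-n}(I-J)$ has its diagonal entries in $[1/m,1]$. Hence $C\ge m^{-1/2}$, and $2C\Delta\ge8m^{5/2}/\epsilon\ge4m^2/\epsilon$. $\square$

## Appendix D: Extending the bound to one node's weight

This appendix is not needed for Theorem 3.

**Proposition 4** *Under Assumptions 1–3, every node $n$ and every $\mathbf u$ satisfy*

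$$\sum_t\sum_i\big[f_{i,t}(\mathbf u_{n,t})-f_{i,t}(\mathbf u)\big]\le R_0+\eta mTL^2\cdot\frac{4m^3}{\epsilon}.$$

*Proof* Let $\sigma=\max\{s_{i,j}:j\in N(i)\}$, and set all weights to zero on negative rounds. For $j\in N(i)$ and every integer $t<T$,

$$\|\mathbf u_{i,t}-\mathbf u_{j,t-1}\|\le\eta L+\|\mathbf v_{i,t-1}-\mathbf u_{j,t-1}\|.$$

Every node $j$ is reached from $r$ by a walk of exactly $m$ links, because the self-loop can be repeated. Apply the inequality along this walk, going back one round per link, and average over $t$. Shifting a sum backward in time only drops terms, so

$$\frac1T\sum_t\|\mathbf u_{j,t}-\mathbf u_{r,t-m}\|\le m(\eta L+\sigma).$$

By convexity, the same bound holds with any $\mathbf v_{i,t}$ in place of $\mathbf u_{j,t}$. Thus $s_{i,n}\le2m(\eta L+\sigma)$ for all $i$. By Lemma 1 and the Lipschitz property, the left side of the proposition exceeds $R_0$ by at most

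$$T\Big(2m^2L(\eta L+\sigma)-\frac{\epsilon}{2\eta}\sigma^2\Big)\le\eta TL^2\Big(2m^2+\frac{2m^4}{\epsilon}\Big)\le\eta mTL^2\cdot\frac{4m^3}{\epsilon}.\qquad\square$$
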